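# The Effective Number of Arms in Max-Min Grouped Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A max-min grouped bandit has $n$ arms and a known family $\mathcal G$ of $M$ possibly overlapping groups, each valued by its lowest mean. Known minimax bounds scale with $n$, but they are tight only when the family itself is chosen adversarially. We ask for the minimax sample complexity of a *given* family. Up to logarithmic factors in $M$, the answer is $\Lambda(\mathcal G)/\epsilon^2$, where
$$\Lambda(\mathcal G)=\max_{\pi}\ \min_{G\in\mathcal G}\ \sum_{j\in G}\frac{1}{\mathbb P_{H\sim\pi}[j\in H]}$$
and $\pi$ ranges over distributions on $\mathcal G$. At constant confidence, an efficient algorithm finds an $\epsilon$-optimal group with $O(\Lambda\log M/\epsilon^2)$ pulls, and every algorithm needs $\Omega(\Lambda/(\epsilon^2\log M))$. We also determine, up to constants, the cost of high confidence and the smallest possible $\Lambda$ when each arm is in at most $m$ groups. Disjoint groups always have $\Lambda=n$, whereas with two groups per arm the smallest value is $\Theta(n^{2/3})$.

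## 1 Introduction

Wang and Scarlett (2021) introduced max-min grouped bandits to model the choice of a package that is limited by its worst component. They proved that a variant of StableOpt has simple regret $\widetilde O(\sqrt{n/T})$ for every family of groups. They also noted that this is essentially optimal on the hardest instances.

However, the learner knows the groups before pulling any arm. Only the rewards are unknown, so it is natural to take the worst case over the rewards alone. This leads to two questions:

- For a given family, what quantity replaces $n$ in the minimax rate?
- One bad arm rules out every group that contains it. How much can such overlap save, as a function of the number of groups per arm?

We answer the first question up to logarithmic factors in the number of groups, and then use the answer to settle the second.

### 1.1 Related Work

The closest works are Wang and Scarlett (2021) and Du, Kuroki and Chen (2021), who study the same objective as combinatorial pure exploration with a bottleneck reward. Both give upper bounds that sum an inverse squared gap over all arms. Du et al. remove some arms from the coefficient of $\log\frac1\delta$, but not from the remaining term. When all gaps are of order $\epsilon$, these bounds are at least of order $n/\epsilon^2$ for every family. Wang and Scarlett ask for algorithms that avoid pulling every arm, and for lower bounds that account for the search for a bad arm within a group. We provide both in the minimax setting.

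Disjoint groups correspond to depth-two game trees (Garivier, Kaufmann and Koolen 2016; Li, Nguyen and Jun 2026). The savings that we study do not occur in that case.

With noiseless binary rewards, the problem is closely tied to evaluating a monotone DNF formula. Some such formulas can be evaluated with $O(\log n)$ queries (Wegener 1985; Amarilli and Amsterdamer 2022). Deterministic and randomized query complexities are quadratically related for monotone functions (Nisan 1991). We are not aware of an earlier characterization of either complexity by $\Lambda$.

We use several familiar ideas: halving and weighted majority (Littlestone and Warmuth 1994), exploration followed by verification (Karnin 2016; Du et al. 2021), and query lower bounds from biased product distributions (Friedgut, Kahn and Wigderson 2002). The definition of $\Lambda$ resembles the optimal design criterion of Kiefer and Wolfowitz (1960), with the maximum and minimum exchanged.

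### 1.2 Contributions and Paper Structure

- Section 2 defines $\Lambda$ and a second parameter $\sigma\le\Lambda$, the largest size of a certificate.
- Section 3 gives an elimination algorithm using $O(\epsilon^{-2}(\Lambda\log M\log n+\sigma\log\frac1\delta))$ pulls.
- Section 4 gives a weighted variant using $O(\epsilon^{-2}\Lambda\log\frac M\delta)$ pulls.
- Section 5 gives the lower bound $\Omega(\epsilon^{-2}(\Lambda/\log M+\sigma\log\frac1\delta))$ for every family.
- Section 6 shows that the smallest $\Lambda$ with $m\ge2$ groups per arm is $\Theta(n^{2/3}/m+\sqrt{n/m}+\log n)$.
- Section 7 discusses tightness, computation and Boolean query complexity.

## 2 Problem Setup

Pulling arm $j\in\{1,\dots,n\}$ gives an independent reward with unknown mean $\mu_j$. The family $\mathcal G$ consists of $M$ non-empty sets of arms, and each arm is in at most $m$ of them. We write
$$v(G)=\min_{j\in G}\mu_j,\qquad v^*=\max_{G\in\mathcal G}v(G).$$
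An algorithm is *$(\epsilon,\delta)$-correct* if, on every instance, it stops almost surely and returns a group $\widehat G$ that satisfies $v(\widehat G)\ge v^*-\epsilon$ with probability at least $1-\delta$. Let $T^*(\mathcal G,\epsilon,\delta)$ be the infimum, over such algorithms, of the worst-case expected number of pulls.

Throughout, $\epsilon\le\frac18$ and $\delta\le\frac1{10}$. Logarithms are natural, and implied constants are absolute.

### 2.1 Assumptions

**Assumption 1.** The means lie in $[0,1]$, and the rewards are sub-Gaussian with parameter $\frac12$.

Thus an average of $N$ rewards deviates from its mean by $\gamma$ or more, in a given direction, with probability at most $e^{-2N\gamma^2}$. Our lower bounds use only Bernoulli rewards.

**Assumption 2.** No group contains another, and every arm is in some group but not in all groups.

This loses no generality. Delete every group that strictly contains another. If one group remains, no pulls are needed. Otherwise, delete the arms that lie in none or all of the remaining groups. An $\epsilon$-optimal group of the reduced problem is $\epsilon$-optimal in the original problem. Conversely, an algorithm for the original problem solves the reduced one: simulate the deleted arms with constant reward $1$, and replace the output by a retained group inside it.

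### 2.2 Complexity Measures

For a distribution $\pi$ on $\mathcal G$, define
$$\pi_j=\sum_{G\ni j}\pi(G),\qquad S_\pi(G)=\sum_{j\in G}\frac1{\pi_j},$$
where $1/0=\infty$. The *effective number of arms* is
$$\Lambda=\max_\pi\min_{G\in\mathcal G}S_\pi(G). \tag{1}$$
The minimum includes the groups to which $\pi$ gives no mass. The maximum is attained, by continuity and compactness.

A *transversal* is a set of arms that meets every group. A group of good arms certifies that $v^*$ is large, and a transversal of bad arms certifies that it is small. Let $\sigma$ be the largest size of a group or of an inclusion-minimal transversal.

**Lemma 1** (Basic Bounds). *We have $\max\{\sigma,M/m\}\le\Lambda\le n$. If the groups are disjoint, then $\Lambda=n$.*

*Proof.* For every $\pi$, we have $\mathbb E_{G\sim\pi}[S_\pi(G)]=|\{j:\pi_j>0\}|\le n$. The lower bounds come from the following choices of $\pi$.

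- The uniform distribution has $\pi_j\le m/M$ for all $j$, so $\Lambda\ge M/m$.
- A point mass at $G$ gives $S_\pi(G)=|G|$, and $S_\pi(H)=\infty$ for $H\ne G$.
- If $Z$ is a minimal transversal, each $z\in Z$ has a group $G_z$ with $G_z\cap Z=\{z\}$. The uniform distribution on these groups has $\pi_z=1/|Z|$ for $z\in Z$. Every group meets $Z$, so $\Lambda\ge|Z|$.
- For disjoint groups, $\pi(G)=|G|/n$ gives $S_\pi(G)=n$ for all $G$. ∎

### 2.3 Failure of Simpler Measures

Neither $\sigma$ nor $n$ gives the right rate. For $\sqrt n$ disjoint groups of size $\sqrt n$, we have $\sigma=\sqrt n$ and $\Lambda=n$. Certificates are short here, but they are expensive to find.

For the opposite behavior, take $K$ disjoint long groups. The $u$-th consists of *selector* arms $x_{u,1},\dots,x_{u,K}$ and $K^2$ further arms. Add the pair $\{x_{u,u'},x_{u',u}\}$ as a group for every $u\ne u'$. Then $n=K^3+K^2$ and $m=2$.

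Suppose that each arm is good or bad, and inspect all the selectors. If two long groups have only good selectors, then the pair joining them is a good group. Otherwise, at most one long group remains to be inspected. Hence $2K^2=O(n^{2/3})$ arms always suffice, although every arm matters on some instance.

### 2.4 Auxiliary Results

Both of our algorithms compare $v^*$ with a threshold. A *trial* with parameters $\theta\in[0,1]$, $\gamma\in(0,1)$ and $\alpha\in(0,\frac14]$ is a sampling procedure with three possible outcomes:

- it answers with a group $G$, which is correct if $v(G)\ge\theta-3\gamma$;
- it answers "none", which is correct if $v^*\le\theta+3\gamma$;
- it abstains.

On every instance, a trial must answer incorrectly with probability at most $\alpha$, and abstain with probability at most $\frac12$.

**Lemma 2** (Reduction to Trials). *Suppose that for all parameters there is a trial using at most $\gamma^{-2}(c_1+c_2\log\frac1\alpha)$ pulls in expectation. Then there is an $(\epsilon,\delta)$-correct algorithm using $O(\epsilon^{-2}(c_1+c_2\log\frac1\delta))$ pulls in expectation.*

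The proof is a standard bisection argument, and is given in Appendix A.

## 3 An Elimination Algorithm

Suppose first that each arm has a fixed label, *high* or *low*, which can be read on demand. The following procedure selects a group using (1), and reads its arms starting with those that are shared by the fewest surviving groups.

> **Algorithm 1** (Elimination)
>
> 1. Set $\mathcal C=\mathcal G$ and $Z=\emptyset$.
> 2. While $\mathcal C\ne\emptyset$:
>    - Let $\pi$ be uniform on $\mathcal C$, and let $G\in\mathcal G$ minimize $S_\pi$.
>    - Read the arms of $G$ in nondecreasing order of $\pi_j$, stopping at the first low arm.
>    - If there is no low arm, return $G$. Otherwise, add the low arm to $Z$ and delete from $\mathcal C$ all groups containing it.
> 3. Return a minimal transversal contained in $Z$.

**Lemma 3** (Number of Labels Read). *Algorithm 1 returns a group of high arms or a minimal transversal of low arms. It reads at most $\Lambda(1+\log M)$ labels.*

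*Proof.* The form of the output is immediate. Suppose that an iteration finds a low arm $j$ on its $i$-th read. By the reading order,
$$\frac{i}{\pi_j}\le S_\pi(G)\le\Lambda .$$
The iteration therefore multiplies $|\mathcal C|$ by $1-\pi_j\le e^{-i/\Lambda}$. Since $\mathcal C$ is non-empty when the last iteration starts, the earlier iterations make at most $\Lambda\log M$ reads in total. The last makes at most $|G|\le\Lambda$. ∎

Thus an expensive search always eliminates a proportionally large fraction of the groups. For noisy rewards, we obtain the labels by sampling and then verify the output.

**Theorem 1** (Upper Bound for Elimination). *Under Assumptions 1 and 2,*
$$T^*(\mathcal G,\epsilon,\delta)=O\left(\frac{\min\{n,\Lambda\log M\}\log n+\sigma\log\frac1\delta}{\epsilon^2}\right).$$

The proof is in Appendix A.

## 4 A Weighted Variant

The factor $\log n$ in Theorem 1 makes every label reliable. We can avoid it by reducing the weights of groups instead of deleting them. Like StableOpt, the resulting algorithm selects a group and then one arm within it. The selection rules now come from (1).

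The procedure $\mathrm{Probe}(j,\theta,B,r)$ pulls arm $j$ in at most $r$ fresh batches of size $B$. After each batch, it stops quietly if the average of all its rewards is at least $\theta$. If this never happens, it raises an *alarm*. For $p\in(0,1]$, let $r(p)$ be the smallest positive integer $r$ with $4^r\ge1/p$. Note that $4^{r(p)}\le4/p$.

> **Algorithm 2** (Weighted trial with parameters $\theta,\gamma,\alpha$)
>
> 1. Set $B=\lceil3/\gamma^2\rceil$, $L=100\log(4M/\alpha)$, and $w(H)=1$ for all $H\in\mathcal G$. Let $W$ denote the current total weight.
> 2. For $t=1,2,\dots$:
>    - Let $\pi=w/W$, let $G_t$ minimize $S_\pi$, and set $S_t=S_\pi(G_t)$.
>    - Draw $j\in G_t$ with probability $p_j=1/(S_t\pi_j)$, and run $\mathrm{Probe}(j,\theta,B,r(p_j))$.
>    - Multiply $w(H)$ by $1+p_j/100$ for every $H\ni j$. If there was an alarm, also halve these weights.
>    - If $W<\alpha/2$, answer "none". Otherwise, if $\sum_{s\le t}1/S_s\ge L$, go to step 3.
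> 3. Draw a round $s\le t$ with probability proportional to $1/S_s$, and set $G=G_s$. Run $\mathrm{Probe}(j,\theta-2\gamma,\lceil B\log\frac1\alpha\rceil,r(1/|G|))$ for each $j\in G$ in turn. Abstain at the first alarm. If there is no alarm, answer $G$.

**Theorem 2** (Upper Bound for the Weighted Variant). *Under Assumptions 1 and 2,*
$$T^*(\mathcal G,\epsilon,\delta)=O\left(\frac{\Lambda}{\epsilon^2}\log\frac M\delta\right).$$

The proof is in Appendix B. Since $p_j\pi_j=1/S_t$, a bad arm in $G_t$ removes the same order of expected weight wherever it lies in the group. The factor $1+p_j/100$ compensates a good group for false alarms.

Neither algorithm needs to know $\Lambda$. Both use a number of arithmetic operations per pull that is polynomial in $n$ and $M$.

## 5 Algorithm-Independent Lower Bound

### 5.1 Preliminaries

Call an arm *high* if it is Bernoulli$(\frac12+\epsilon)$, and *low* if it is Bernoulli$(\frac12-\epsilon)$. The relative entropy between these laws, in either order, is
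$$\kappa=2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2 .$$

Fix an algorithm with finite expected stopping time on every instance, and let $N_j$ be its number of pulls of arm $j$. Let the set $Z$ of low arms contain each $j$ independently with probability $q_j\in[0,\frac12]\cup\{1\}$. Write $\mathbb P$ and $\mathbb E$ for the joint law of $Z$ and the run. Let $\mathbb P_G$ be the corresponding law when $q_j$ is replaced by $0$ for all $j\in G$.

**Lemma 4** (Planting a Good Group). *For every event $\mathcal E$ determined by the run and $Z\setminus G$,*
$$\mathbb P_G[\mathcal E]\ge0.3\Big(\mathbb P[\mathcal E]-166\,\kappa\sum_{j\in G}q_j\,\mathbb E[N_j]\Big).$$

The pulls are discounted by the *prior* probabilities $q_j$, even though the algorithm can concentrate on arms that look low. This discount captures the cost of searching.

### 5.2 Statement of Result

**Theorem 3** (Lower Bound for Every Family). *Under Assumptions 1 and 2,*
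$$T^*(\mathcal G,\epsilon,\delta)=\Omega\left(\frac1{\epsilon^2}\Big(\frac{\Lambda}{\log M}+\sigma\log\frac1\delta\Big)\right).$$

Lemma 4 and Theorem 3 are proved in Appendix C. We take $\pi$ attaining (1), and choose $q_j$ of order $\log M/(\Lambda\pi_j)$. Every group is then likely to contain a low arm, and a planted group drawn from $\pi$ is hard to detect.

## 6 Families with Bounded Overlap

Let $\Lambda_{\min}(n,m)$ be the infimum of $\Lambda$ over families that satisfy Assumption 2, have at least $n$ arms, and have at most $m$ groups per arm.

**Theorem 4** (Largest Saving from Overlap). *Let $n\ge2$. Then $\Lambda_{\min}(n,1)=n$, and for all $m\ge2$,*
$$\Lambda_{\min}(n,m)=\Theta\left(\frac{n^{2/3}}m+\sqrt{\frac nm}+\log n\right).$$

The proof is in Appendix D. Allowing a second group per arm saves a factor of order $n^{1/3}$. The value then decreases as $1/m$ until $m\approx n^{1/3}$, and as $1/\sqrt m$ until it reaches $\log n$.

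**Corollary 1** (Bounded Overlap). *Fix $m\ge2$ and $\delta$, and allow the constants to depend on them. Every family on $n$ arms that satisfies Assumption 2 and has at most $m$ groups per arm needs $\Omega(n^{2/3}/(\epsilon^2\log n))$ pulls. For the family with $m=2$ in Section 2.3, $O(n^{2/3}\log n/\epsilon^2)$ pulls suffice on every instance.*

This follows from Theorems 2–4, the inequality $M\le mn$, and the bound (7) in Appendix D.

## 7 Discussion

**Cases with near-matching behavior.** For every family, $T^*$ equals $\epsilon^{-2}(\Lambda+\sigma\log\frac1\delta)$ up to logarithmic factors in $M$ and $n$. At constant $\delta$, the upper and lower bounds differ by $O(\log^2M)$. They match up to constants once $\sigma\log\frac1\delta\ge\Lambda\log M\log n$.

For comparison, when all gaps are at least $\epsilon$, the total lower bound of Wang and Scarlett is at most of order $\epsilon^{-2}(|G^*|+M/m)\log\frac1\delta$, where $G^*$ is the optimal group. Every transversal has at least $M/m$ arms, so this is covered by our $\sigma$ term.

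**Simple regret.** Suppose that the budget $T$ is at least a large constant times $\Lambda\log M$. The smallest simple regret that can be guaranteed with probability $\frac9{10}$ is then between $\Omega(\sqrt{\Lambda/(T\log M)})$ and $O(\sqrt{\Lambda\log M/T})$. The lower bound is Theorem 3. The upper bound follows from Theorem 2 with $\delta=\frac1{20}$, by stopping after $T$ pulls and applying Markov's inequality.

**Cases where the bounds are not tight.** With exponentially many groups, $\log M$ is polynomial in $n$, and $\Lambda$ can overestimate the complexity. Take the minterms of the balanced binary AND-OR tree with $n=4^d$ leaves, for which $\log M=\Theta(\sqrt n)$. Every group has size $\sqrt n$, and the uniform distribution has $\pi_j=1/\sqrt n$, so $\Lambda=n$. However, the zero-error algorithm of Snir (1985) finds a certificate after at most $3^d$ reads in expectation. Using it in place of Algorithm 1 gives $O(n^{0.8}/\epsilon^2)$ pulls at constant $\delta$. Hence Theorem 3 must lose some positive power of $\log M$.

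**Computing the rate.** Our algorithms attain the rate efficiently, but the rate itself is hard to estimate. Take a graph with $K\ge2$ vertices and independence number $\iota$. For each vertex $u$, form a long group from an arm $x_u$ and $K$ further arms. Add the group $\{x_u,x_{u'}\}$ for each edge $uu'$. The uniform distribution on the long groups of a maximum independent set shows that $\Lambda\ge\iota(K+1)$.

Conversely, fix $\pi$ and let $U=\{u:\pi_{x_u}\ge1/(2K)\}$. If $U$ spans an edge, then that pair has $S_\pi\le4K$. Otherwise $|U|\le\iota$, and the long groups of $U$ carry at least half of the mass. One of them then has $S_\pi\le2\iota(K+1)$. Thus $\Lambda=\Theta(\iota K)$.

For every $\eta>0$, approximating $\iota$ within $K^{1-\eta}$ is NP-hard (Zuckerman 2007). Since $n=K(K+1)$, approximating $\Lambda$ or $T^*(\mathcal G,\frac18,\frac1{10})$ within $n^{1/2-\eta}$ is also NP-hard.

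**Boolean query complexity.** Let $f$ be a monotone function with $M\ge2$ minterms, which we take as the groups. Let $D(f)$ and $R(f)$ be its deterministic and bounded-error randomized query complexities. The proof of Lemma 3 gives $D(f)\le\Lambda(1+\log M)$.

For a lower bound, take $\pi$ attaining (1), and set variable $j$ to zero independently with probability $\min\{1,\log(10M)/(\Lambda\pi_j)\}$. Then $f=0$ with probability at least $0.9$. The zeros found by $R$ queries have expected total weight $\sum\pi_j$ at most $R\log(10M)/\Lambda$. This bounds the probability that the run changes when an independent minterm $G\sim\pi$ is reset to all ones. For an algorithm with error $\frac13$, that probability is at least $\frac23-\frac13-\frac1{10}$. Hence $R(f)=\Omega(\Lambda/\log M)$, and
$$D(f)=O\big(R(f)\log^2M\big).$$
Randomization therefore saves at most a polylogarithmic factor on monotone DNF formulas of polynomial size.

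## 8 Conclusion

The design value $\Lambda$ determines the minimax sample complexity of each family of groups, up to logarithmic factors in $M$. It can be polynomially smaller than $n$ as soon as arms may belong to two groups. We leave two questions open:

- How far can the $\log^2M$ gap be reduced? In particular, is $T^*=\Theta(\Lambda/\epsilon^2)$ for fixed $m$ and $\delta$?
- What replaces $\Lambda$ for exponentially large families with a short description?

## Appendix A: Proofs of Lemma 2 and Theorem 1

### A.1 Proof of Lemma 2

Start with $[l,u]=[0,1]$ and an arbitrary group $\widehat G$. Run $I=\lceil\log_{4/3}(1/\epsilon)\rceil$ epochs. In epoch $i$, set $\theta=(l+u)/2$ and $\gamma=(u-l)/12$. Run fresh trials $s=1,2,\dots$ with $\alpha=\delta\,2^{i-I-1-s}$ until one answers. If the answer is a group, it replaces $\widehat G$ and we set $l=\theta-3\gamma$. Otherwise, we set $u=\theta+3\gamma$.

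Each epoch multiplies $u-l$ by $\frac34$. The values of $\alpha$ sum to at most $\delta$. When all answers are correct, the inequalities $v(\widehat G)\ge l$ and $v^*\le u$ are preserved, so the final $\widehat G$ is $\epsilon$-optimal.

Trial $s$ of an epoch is reached with probability at most $2^{1-s}$. The expected number of pulls is therefore at most
$$\sum_{i=1}^I\sum_{s\ge1}2^{1-s}\cdot144\Big(\frac{16}9\Big)^{i-1}\Big(c_1+c_2\big(\log\tfrac1\delta+I+1-i+s\big)\Big).$$
Since $(16/9)^{I-1}\le\epsilon^{-2}$, this is $O(\epsilon^{-2}(c_1+c_2\log\frac1\delta))$. ∎

### A.2 Proof of Theorem 1

We construct a trial. Run Algorithm 1. When an arm is first read, pull it $\lceil\log(8n)/(2\gamma^2)\rceil$ times. Label it high if its average is at least $\theta$, and low otherwise, and store the label.

Then pull each arm of the returned set $\lceil\log(2n/\alpha)/(2\gamma^2)\rceil$ more times. If the algorithm returned a group and all new averages are at least $\theta-2\gamma$, answer with that group. If it returned a transversal and all new averages are at most $\theta+2\gamma$, answer "none". Otherwise, abstain.

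For the analysis, draw both averages for every arm in advance. With probability at least $1-\alpha$, all second averages are within $\gamma$ of their means, and then any answer is correct. With probability at least $\frac34$, all first averages are within $\gamma$ of their means. If both events hold, the verification succeeds. The probability of abstaining is thus at most $\frac14+\alpha\le\frac12$.

By Lemma 3, at most $\min\{n,\Lambda(1+\log M)\}$ arms are labeled. At most $\sigma\le\Lambda\le n$ arms are verified. Lemma 2 now applies with $c_1=O(\min\{n,\Lambda\log M\}\log n)$ and $c_2=O(\sigma)$. ∎

## Appendix B: Proof of Theorem 2

**Lemma 5** (Properties of a Probe). *Suppose that $\beta=e^{-2B\gamma^2}\le\frac1{400}$, and let $a$ be the alarm probability of $\mathrm{Probe}(j,\theta,B,r)$.*

1. *If $\mu_j\ge\theta+\gamma$, then $a\le4^{-r}/100$.*
2. *If $\mu_j\le\theta-\gamma$, then $a\ge1-2\beta$.*
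3. *For any arm, the expected number of batches is at most $4+4^ra$.*

*Proof.* An alarm requires the final average to be below $\theta$, so in the first case $a\le\beta^r\le 4^{-r}/100$. In the second case, a union bound gives $1-a\le\sum_{s\ge1}\beta^s\le2\beta$.

For the third claim, consider an infinite sequence of batches. Let $u_s$ be the probability that the running average is below $\theta$ after each of the first $s$ batches. Then $a=u_r$, and the expected number of batches used is $\sum_{s=0}^{r-1}u_s$.

The sequence $u_s$ is nonincreasing. Concatenating independent blocks of batches shows that $u_{s+s'}\ge u_su_{s'}$. Hence
$$a\ge u_s^{\lceil r/s\rceil}\ge u_s^{2r/s}\qquad(1\le s\le r).$$
If $a\le2^{-r}$, then $u_s\le2^{-s/2}$, and the sum is less than $4$. Otherwise, the sum is at most $r\le r2^ra\le4^ra$. ∎

We now show that Algorithm 2 is a trial. Lemma 5 applies with $\beta\le e^{-6}$ in step 2, and with $\beta\le\alpha^6$ in step 3.

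**The total weight.** Let $a_j$ be the alarm probability if arm $j$ is drawn in round $t$, given the past. Set $A_t=\sum_{j\in G_t}a_j$, and let $W_t$ be the total weight after round $t$. Since $p_j\pi_j=1/S_t$ and $\sum_jp_j=1$,
$$\mathbb E\Big[\frac{W_t}{W_{t-1}}-1\,\Big|\,\text{past}\Big]=\sum_{j\in G_t}p_j\pi_j\Big[\Big(1+\frac{p_j}{100}\Big)\Big(1-\frac{a_j}2\Big)-1\Big]\le\frac1{S_t}\Big(\frac1{100}-\frac{A_t}2\Big).$$

Let $\tau$ be the last round. Since $1\le S_t\le\Lambda$, the stopping time $\tau$ is bounded and $\sum_{t\le\tau}1/S_t\le L+1$. A round at most halves the total weight, so $W_\tau\ge\alpha/4$. Using $\log x\le x-1$ and summing over rounds,
$$\log\frac\alpha4\le\mathbb E[\log W_\tau]\le\log M+\frac{L+1}{100}-\frac12\,\mathbb E\sum_{t\le\tau}\frac{A_t}{S_t}.$$
By the choice of $L$, this gives
$$\mathbb E\sum_{t\le\tau}\frac{A_t}{S_t}\le\frac{4L+2}{100}\le\frac L{20}. \tag{2}$$

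**Incorrect answers.** Suppose that $v^*>\theta+3\gamma$, and let $G^*$ be optimal. When an arm $j\in G^*$ is drawn, $a_j\le p_j/100$ by Lemma 5. The quantity $1/w(G^*)$ is then multiplied by $(1+a_j)/(1+p_j/100)\le1$ in expectation. It is therefore a nonnegative supermartingale starting at $1$. The answer "none" requires it to exceed $2/\alpha$, which has probability at most $\alpha/2$ by Ville's inequality.

If the group in step 3 has $v(G)<\theta-3\gamma$, its worst arm is quiet with probability at most $2\alpha^6\le\alpha/2$. The total probability of an incorrect answer is thus at most $\alpha$.

**Abstention.** If $v(G_t)\le\theta-\gamma$, then $A_t\ge\frac12$. By (2), the probability that step 3 is reached and selects such a group is at most
$$\frac1L\,\mathbb E\sum_{t\le\tau}\frac{2A_t}{S_t}\le\frac1{10}.$$
For any other group, each arm raises an alarm in step 3 with probability at most $1/(100|G|)$. The probability of abstaining is therefore at most $0.11$.

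**Number of pulls.** Given the past, round $t$ uses at most $\sum_jp_j(4+4^{r(p_j)}a_j)\le4+4A_t$ batches in expectation. By $S_t\le\Lambda$ and (2), the expected number of pulls in step 2 is at most
$$4B\Lambda\;\mathbb E\sum_{t\le\tau}\frac{1+A_t}{S_t}=O(B\Lambda L).$$
Step 3 has at most one alarm. Summing the third claim of Lemma 5 over the probes that are reached gives at most $4|G|+4^{r(1/|G|)}\le8\Lambda$ batches in expectation.

The trial therefore uses $O(\gamma^{-2}\Lambda\log(M/\alpha))$ pulls in expectation, and Lemma 2 completes the proof. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 Proof of Lemma 4

Let $V=\kappa\sum_{j\in G}q_j\mathbb E[N_j]$. Let $\ell_j$ be the likelihood ratio, low to high, of all the rewards observed from arm $j$. Given $Z$, the likelihood of the run is proportional to $\prod_{j\in Z}\ell_j$. This has two consequences. First, the posterior of $Z$ is a product measure. Second, as laws of the run and $Z\setminus G$,
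$$\frac{d\mathbb P_G}{d\mathbb P}=\prod_{j\in G}\frac1{1-q_j+q_j\ell_j}. \tag{3}$$
We show that (3) is unlikely to be small under $\mathbb P$. Arms with $q_j=0$ contribute a factor of $1$.

We use the function $\psi(x)=x-1-\log x$, which satisfies
$$\psi(x)\ge\frac{(x-1)^2}{2\max\{1,x\}}. \tag{4}$$
For $x\le1$ this follows from $\psi''\ge1$, and for $x\ge1$ it follows from $\log x\le\frac12(x-1/x)$.

**Arms with $q_j=1$.** Let $Y$ be the product of their factors in (3). It is a likelihood ratio, so $\mathbb E[Y]=1$. Wald's identity gives $\mathbb E[-\log Y]\le V$, and hence $\mathbb E[\psi(Y)]\le V$. Since $\psi(\frac12)>\frac16$, Markov's inequality gives $\mathbb P[Y<\frac12]\le6V$.

**Arms with $0<q_j\le\frac12$.** Let $Q_j=q_j\ell_j/(1-q_j+q_j\ell_j)$ be the posterior probability that $j\in Z$. The factor of arm $j$ in (3) is $1-d_j$, where
$$d_j=\frac{Q_j-q_j}{1-q_j}.$$
Let $P$, $P_j^{\rm low}$ and $P_j^{\rm high}$ be the laws of the run unconditionally, given $j\in Z$, and given $j\notin Z$. Then $Q_j/q_j=dP_j^{\rm low}/dP$ and $\ell_j=dP_j^{\rm low}/dP_j^{\rm high}$. By convexity of relative entropy and Wald's identity,
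$$\mathbb E[\psi(Q_j/q_j)]=D(P\|P_j^{\rm low})\le(1-q_j)D(P_j^{\rm high}\|P_j^{\rm low})=(1-q_j)\kappa\,\mathbb E[N_j\mid j\notin Z]\le\kappa\,\mathbb E[N_j].$$
Since $Q_j/q_j\le1/q_j$, inequality (4) gives $(Q_j-q_j)^2\le2q_j\psi(Q_j/q_j)$. Hence $\mathbb E[d_j^2]\le8\kappa q_j\mathbb E[N_j]$.

The posterior is a product measure, so $\mathbb E[Q_iQ_j]=\mathbb P[i,j\in Z]=q_iq_j$ for $i\ne j$. The $d_j$ are therefore centered and uncorrelated. Summing over the arms of $G$ in the present case,
$$\mathbb E\Big[\Big(\sum_jd_j\Big)^2\Big]=\mathbb E\Big[\sum_jd_j^2\Big]\le8V.$$
Except with probability $128V+32V$, both $\sum_jd_j$ and $\sum_jd_j^2$ are at most $\frac14$. In that case $|d_j|\le\frac12$ for all $j$, so $\log(1-d_j)\ge-d_j-d_j^2$. It follows that $\prod_j(1-d_j)\ge e^{-1/2}$.

Combining the two cases, (3) is at least $\frac12e^{-1/2}>0.3$ outside an event of probability at most $166V$. Integrating (3) over $\mathcal E$ proves the lemma. ∎

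### C.2 Proof of Theorem 3

Fix an $(\epsilon,\delta)$-correct algorithm. We may assume that its expected stopping time is finite on every instance. It suffices to prove each of the two terms separately.

**The term involving $\sigma$.** We use Lemma 1 of Kaufmann, Cappé and Garivier (2016). It states that for instances $\nu,\nu'$ with mutually absolutely continuous arm laws, and any event $\mathcal E$ determined by an almost surely finite run,
$$\sum_j\mathbb E_\nu[N_j]\,D(\nu_j\|\nu'_j)\ge d\big(\mathbb P_\nu[\mathcal E],\mathbb P_{\nu'}[\mathcal E]\big),$$
where $d$ is the binary relative entropy. If $\mathbb P_\nu[\mathcal E]\ge\frac12$ and $\mathbb P_{\nu'}[\mathcal E]\le\delta$, the right-hand side is at least $\frac12\log\frac1{4\delta}$. In both cases below, we change a single Bernoulli arm, at relative entropy at most $64\epsilon^2$. That arm then needs $\Omega(\epsilon^{-2}\log\frac1\delta)$ expected pulls under $\nu$.

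*Case 1 ($\sigma=|G|$ for a group $G$).* Let $\nu$ have means $\frac12+2\epsilon$ on $G$ and $\frac12$ elsewhere. By Assumption 2, only $G$ is $\epsilon$-optimal. Now lower the mean of any $j\in G$ to $\frac12-2\epsilon$. Some group avoids $j$, so $G$ is no longer $\epsilon$-optimal. We take $\mathcal E=\{\widehat G=G\}$ and sum over $j\in G$.

*Case 2 ($\sigma=|Z|$ for a minimal transversal $Z$).* Assumption 2 gives $|Z|\ge2$. Let $\nu$ be low on $Z$ and high elsewhere. The events $\{\widehat G\cap Z=\{z\}\}$ for $z\in Z$ are disjoint, so at least $|Z|-1$ of them have probability at most $\frac12$. For such a $z$, make arm $z$ high. By minimality of $Z$, the $\epsilon$-optimal groups are now exactly those meeting $Z$ in $\{z\}$. We take $\mathcal E=\{\widehat G\cap Z\ne\{z\}\}$ and sum over these $z$.

**The term involving $\Lambda$.** If $\Lambda<4\sigma$, the preceding bound suffices. Otherwise, let $\pi$ attain (1). Arms with $\pi_j>\frac12$ contribute at most $2\sigma\le\Lambda/2$ to any $S_\pi(H)$, so
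$$\sum_{j\in H:\ \pi_j\le1/2}\frac1{\pi_j}\ge\frac\Lambda2\qquad\text{for all }H\in\mathcal G. \tag{5}$$

Let $\lambda=\log(4M)$. Set $y_j=2\lambda/(\Lambda\pi_j)\in(0,\infty]$ if $\pi_j\le\frac12$, and $y_j=0$ otherwise. Set $q_j=y_j$ if $y_j\le\frac12$, and $q_j=1$ otherwise. Then
$$1-q_j\le e^{-y_j},\qquad \pi_jq_j\le\frac{4\lambda}\Lambda. \tag{6}$$
By (5) and (6), each group avoids the random set $Z$ with probability at most $e^{-\lambda}$. Thus $Z$ is a transversal with probability at least $\frac34$.

Let $\mathcal E_G$ be the event that $\widehat G$ meets $Z\setminus G$. Under $\mathbb P_G$, all arms of $G$ are high, so $\mathcal E_G$ is an error. Hence $\mathbb P_G[\mathcal E_G]\le\frac1{10}$.

Under $\mathbb P$, the group $\widehat G$ contains some $j\in Z$ with probability at least $\frac34$. Every arm of $Z$ has $\pi_j\le\frac12$, so an independent group $G\sim\pi$ avoids this arm with probability at least $\frac12$. Therefore $\sum_G\pi(G)\,\mathbb P[\mathcal E_G]\ge\frac38$.

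Averaging Lemma 4 over $G\sim\pi$ and using (6),
$$\frac13\ \ge\ \frac38-166\,\kappa\sum_j\pi_jq_j\,\mathbb E[N_j]\ \ge\ \frac38-\frac{664\,\kappa\lambda}{\Lambda}\sum_j\mathbb E[N_j].$$
Thus $\sum_j\mathbb E[N_j]=\Omega(\Lambda/(\epsilon^2\log M))$. This is an average over instances, so the bound holds for at least one of them. ∎

## Appendix D: Proof of Theorem 4

The case $m=1$ follows from Lemma 1.

### D.1 Lower Bound

The claimed bound increases with $n$, so we may let $n$ be the exact number of arms. By Lemma 1,
$$n\le M\sigma\le m\Lambda^2,$$
which gives $\Lambda\ge\sqrt{n/m}$.

Simon (1983) proved that a Boolean function depending on all of its $n$ variables has sensitivity $\Omega(\log n)$. By Assumption 2, the function $\bigvee_G\bigwedge_{j\in G}x_j$ depends on every variable. On each input, its value is certified by a group or a minimal transversal, and this certificate contains every sensitive variable. Hence $\Lambda\ge\sigma=\Omega(\log n)$.

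It remains to obtain the term $n^{2/3}/m$. Call $\mathcal F\subseteq\mathcal G$ *free* if no $H\in\mathcal G$ is contained in the union of $\mathcal F\setminus\{H\}$. Let $u(\mathcal F)$ be the number of arms lying in exactly one member of $\mathcal F$.

If $\mathcal F$ is free and non-empty, each $G\in\mathcal F$ contains $u_G\ge1$ such arms. Take $\pi(G)=u_G/u(\mathcal F)$ on $\mathcal F$. Then $S_\pi(G)\ge u_G/\pi(G)=u(\mathcal F)$ for $G\in\mathcal F$, and $S_\pi(H)=\infty$ for $H\notin\mathcal F$. Thus $\Lambda\ge u(\mathcal F)$ for every free $\mathcal F$.

We find a free family by sampling and deletion. Fix an arm $j(H)\in H$ for each group $H$, and an arm $j(H,G)\in H\setminus G$ for each $G\ne H$. Call $(H,G,G')$ an *obstruction* if
$$G,G'\ne H,\qquad j(H)\in G,\qquad j(H,G)\in G'.$$
There are at most $Mm^2$ obstructions, and each has $G\ne G'$. A family that is not free contains both $G$ and $G'$ for some obstruction.

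Sample each group independently with probability $p=n/(4m^3\Lambda^2)$, which is at most $1/(4m^2)$. The expected value of $u$ is at least $np(1-p)^{m-1}\ge np/2$. For every obstruction with $G$ and $G'$ both sampled, delete $G$. The resulting family is free, and each deletion reduces $u$ by at most $|G|\le\Lambda$. Using $M\le m\Lambda$,
$$\Lambda\ge\frac{np}2-\Lambda Mm^2p^2\ge\frac{np}2-m^3\Lambda^2p^2=\frac{n^2}{16m^3\Lambda^2}.$$
Hence $\Lambda\ge16^{-1/3}\,n^{2/3}/m$.

### D.2 Upper Bound

We combine the selectors of Section 2.3 with the monotone address function of Wegener (1985). Fix integers $a\ge2$, $b\ge1$, $r\ge0$ and $P\ge1$.

**The family.** There are $ab$ *clusters*, divided into $a$ blocks of size $b$. Let $c(u)\in\{1,\dots,a\}$ be the block of cluster $u$. Each cluster $u$ has its own selector arms $X_u=\{x_{u,1},\dots,x_{u,a}\}$, and its own set $Y_u$ of $2r$ address arms. There are three types of groups:

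- $\{x_{u,c(u')},x_{u',c(u)}\}$, for each pair of distinct clusters $u,u'$;
- $X_u\cup J$, for each $J\subseteq Y_u$ of size $r+1$;
- $X_u\cup I$ together with $P$ new arms, for each $I\subseteq Y_u$ of size $r$.

The groups of the last two types *belong* to cluster $u$. No group contains another, and groups belonging to different clusters are disjoint, so Assumption 2 holds. With $h=\binom{2r}r$, there are at least $abhP$ arms. Each arm is in at most $b+\binom{2r+1}{r+1}$ groups.

**Its effective number of arms.** We claim that
$$\Lambda\le\max\{4a^2b,\ 8(a+2r),\ 4(a+r+P)\}. \tag{7}$$

For any $\pi$, any set $X$ of arms, and independent $G,G'\sim\pi$, we have
$$\mathbb E\sum_{j\in(G\cup G')\cap X}\frac1{\pi_j}\le2|X|.$$
Consequently, if $(G\cup G')\cap X$ contains a group with probability at least $\frac12$, then some group has $S_\pi\le4|X|$.

First take $X$ to be the set of all $a^2b$ selectors. Unless $G$ and $G'$ belong to the same cluster, their union contains a group of the first type. Hence either some group has $S_\pi\le4a^2b$, or the groups of one cluster $u$ have total mass greater than $\frac12$.

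In the latter case, let $\pi'$ be $\pi$ conditioned on that cluster, so that $S_\pi\le2S_{\pi'}$. Apply the same observation to $\pi'$ with $X=X_u\cup Y_u$. The union of two distinct groups of the cluster contains a group of the second type. Hence either some group has $S_{\pi'}\le4(a+2r)$, or a single group $G$ has $\pi'(G)>\frac12$. In that case $S_{\pi'}(G)\le2|G|\le2(a+r+P)$. This proves (7).

The family of Section 2.3 has $(a,b,r,P)=(K,1,0,K^2)$, so it satisfies $\Lambda\le8K^2$.

**Choice of parameters.** We may assume $m\le n$, since $\Lambda_{\min}$ is nonincreasing in $m$ and the claimed bound is $\Theta(\log n)$ for $m\ge n$.

Let $r\ge0$ be the largest integer with $\binom{2r+1}{r+1}\le m/2$. Then $r=O(\log n)$. Also $8h\ge\binom{2r+3}{r+2}>m/2$, so $h>m/16$. Set
$$a=\Big\lceil\frac{n^{1/3}}m\Big\rceil+1,\qquad b=\min\Big\{\Big\lfloor\frac m2\Big\rfloor,\Big\lceil\sqrt{\frac nm}\Big\rceil\Big\},\qquad P=\Big\lceil\frac n{abh}\Big\rceil.$$
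The family then has at least $n$ arms, and at most $m$ groups per arm.

If $m\le n^{1/3}$, then $a\le3n^{1/3}/m$ and $a^2b\le5n^{2/3}/m$. Otherwise, $a=2$ and $a^2b\le8\sqrt{n/m}$.

If $b=\lfloor m/2\rfloor$, then $ab\ge n^{1/3}/3$ and $P\le48n^{2/3}/m+1$. Otherwise, $b\ge\sqrt{n/m}$ and $P\le16\sqrt{n/m}+1$.

Substituting these bounds into (7) gives $\Lambda=O(n^{2/3}/m+\sqrt{n/m}+\log n)$. ∎
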